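\documentclass[preprint,11pt]{elsarticle}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sI}{{\mathsf I}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Limits of Robustness to Outliers in Density-Induced Consensus Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the effect of noise on the clustering iteration of Minakowski and Peszek, in which an agent moves only if more than $m$ agents lie within distance $\delta$ of it. Consider a single planar cluster with more than $m$ agents and diameter below $\delta$, and noise with at most $k$ points in every $\delta$-ball. We prove that the worst-case displacement of the cluster has order $\delta\sqrt{k^3/m}$, for $k$ between a large constant and a small multiple of $m^{1/3}$. For large $m$, only $O(m^{1/3})$ outliers are needed to move some such cluster by $\delta$. For clusters that are merely densely packed, no noise level is safe. In dimension $d\ge2$, for $m>2d$, any $H$ and every sufficiently small noise intensity, we construct a large densely packed cluster that uniform Poisson noise pulls, with high probability, entirely out of the $H\delta$-neighborhood of its convex hull.
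\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper asks how far the stability theory behind the clustering method of Minakowski and Peszek \cite{MP} extends to noisy data. We prove three results about their iteration.
\begin{itemize}
\item In the plane, noise with at most $k\le c_1m^{1/3}$ points per $\delta$-ball moves a single cluster of more than $m$ agents and diameter below $\delta$ by $O(\delta\sqrt{k^3/m})$.
\item For large $k$ and $m$ an example attains this order. Hence the exponent $1/3$ cannot be improved.
\item For $d\ge2$ and $m>2d$, arbitrarily sparse uniform noise carries suitable large, densely packed clusters arbitrarily far from their convex hulls.
\end{itemize}

The method treats data points as agents $x_1,\dots,x_N\in\R^d$. It has two parameters, a range $\delta>0$ and an integer threshold $m$. We say that $i$ \emph{sees} $j$ if $|x_i-x_j|<\delta$. An agent is \emph{core} if it sees more than $m$ agents, itself included, and is an \emph{outlier} otherwise. Let $\cN_i$ be the set of agents seen by $i$ if $i$ is core, and the empty set if not. The density-induced (DI) protocol is the system $\dot x_i=\kappa\sum_{j\in\cN_i}(x_j-x_i)$. The algorithm of \cite[Section 4.4]{MP} runs its discretization
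\begin{equation}\label{alg}
x_i^{t+1}=x_i^t+h_t\sum_{j\in\cN_i(t)}(x_j^t-x_i^t),\qquad h_t=\frac1{K_t},\quad K_t=\max\Big\{m,\max_i\#\cN_i(t)\Big\},
\end{equation}
and reads the clusters off the evolved positions. All our results concern \eqref{alg}.

By \cite[Theorem 1]{MP}, clusters with separated convex hulls stay separated under the DI protocol, and each sufficiently densely packed one collapses to its center of mass. That theorem allows no outside agent within range of a cluster. Robustness to outliers is listed in \cite{MP} among the advantages of the method, so one would like to remove this restriction.

The difficulty is that an outlier attracts the core agents it sees without being attracted itself. Averaging $k$ nearby points into a cluster of more than $m$ agents would shift its center by only $O(\delta k/m)$. But an outlier that sees just a part of the cluster is not absorbed, and it can go on pulling for a long time.

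Section \ref{sec:prev} reviews related work. Section \ref{sec:dyn} states the theorems, and Section \ref{sec:ex} describes the two examples. The proofs are in Section \ref{sec:math}, and Section \ref{sec:conc} lists what remains open.

{\bf Notation.} Balls $B(x,r)$ are open, and points are counted with multiplicity. We write $x_\A$ for the initial center of mass of a cluster $\A$. When the time is clear we drop it and mark the next iterate by $+$. From Section \ref{sec:ex} on we rescale so that $\delta=1$.

\section{Previous research}\label{sec:prev}

\subsection{Consensus dynamics}

The density threshold was introduced by Minakowski, Mucha and Peszek \cite{MMP} in a second-order model. They observed that a single agent can divert a cluster while it sees too little of that cluster to react. Both our examples use this asymmetry.

For $m=1$ the protocol is a version of the Hegselmann--Krause model \cite{HK}. Blondel, Hendrickx and Tsitsiklis \cite{BHT} characterized the equilibria of that model on the line which are stable under the addition of one agent of vanishing weight. Stamoulas and Rathinam \cite{SR} studied the multidimensional question in continuous time. In both works the added agent is mobile. Chazelle and Wang \cite{CW} proved convergence in the presence of agents that never move. These results do not address how many outliers are needed to displace a cluster, and we know of no earlier bound of this kind for the DI protocol.

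Rings of agents serve as slowly contracting configurations in \cite{BBCN}. Our ring expands instead, because it has used up the noise behind it. This resembles the traveling bands of Keller and Segel \cite{KS}, where bacteria follow a gradient created by their own consumption.

\subsection{Density based clustering}

DBSCAN \cite{DBSCAN} has the same core points but does not move the data. If every $\delta$-ball contains at most $m$ noise points, then a noise point can be core only within distance $\delta$ of a cluster. The effect of such noise is therefore confined to the $2\delta$-neighborhoods of the clusters, whatever their shape. Arias-Castro \cite{AC} analyzes the removal of outliers by a degree threshold. Measuring robustness by the number of added points needed to spoil a cluster is a standard idea of robust statistics; see Hennig \cite{Hen}.

\section{Emergent dynamics in the presence of outliers}\label{sec:dyn}

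As in \cite{MMP,MP}, a cluster $\A$ is \emph{$r$-densely packed} if $\bigcup_{i\in\A}B(x_i,r/2)$ is connected and every ball $B(x_i,r)$, $i\in\A$, contains more than $m$ agents of $\A$. With $n=\#\A$, the collapse condition of \cite[Theorem 1]{MP} is
\begin{equation}\label{cond}
\frac r\delta\,\mathcal Z^{r/\delta}\le\frac{m}{6n}\,\mathcal Z,\qquad \mathcal Z=e^{2m/(3n^3)}.
\end{equation}

\begin{defi}
A cluster is \emph{tight} if it has more than $m$ agents and diameter less than $\delta$. A finite family of noise agents is \emph{$k$-sparse} if every ball of radius $\delta$ contains at most $k$ of them.
\end{defi}

An $r$-densely packed cluster satisfying \eqref{cond} is tight. Indeed, on a shortest chain of agents with steps shorter than $r$, the $r$-balls around every third agent share no agents. So the diameter is below $3rn/m\le\delta\mathcal Z/2<\delta$. Without noise, \eqref{alg} sends a tight cluster to $x_\A$ in one step. Our first theorem says how much of this survives.

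\begin{theo}\label{upper}
There are absolute constants $c_1,C_1>0$ with the following property. Let $d=2$, and let the data consist of a tight cluster $\A$ of $n$ agents and of $k$-sparse noise, where $1\le k\le c_1m^{1/3}$. Then
\[
|x_i^t-x_\A|\le C_1\delta\sqrt{k^3/n}\le C_1\delta\sqrt{k^3/m}\qquad\text{for all }i\in\A,\ t\ge1.
\]
\end{theo}

The bound in terms of $k$ and $m$ is optimal up to a constant factor. This remains so if \eqref{cond} is assumed and $k$ is the total number of noise points.

\begin{theo}\label{lower}
There is an absolute constant $c_2>0$ such that for $d\ge2$ and all sufficiently large $k$ and $m$ the following holds. There are a $\frac{\delta}{20}$-densely packed cluster $\A$ with $m<n\le 2m$ that satisfies \eqref{cond}, and at most $k$ further agents, all outliers at $t=0$, such that
\[
|x_i^t-x_\A|\ge\delta\min\Big\{1,\ c_2\sqrt{k^3/m}\Big\}\qquad\text{for all $i\in\A$ and all large $t$.}
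\]
\end{theo}

The separation statement of \cite[Theorem 1]{MP} applies to clusters of any diameter. It rests on the fact that an isolated cluster never leaves its convex hull. One might hope that sparse random noise only enlarges this hull by a bounded amount. This is false.

\begin{theo}\label{ring}
Fix $d\ge2$, $\delta,r,H>0$ and $p<1$. There is $\eta_0$ such that, whenever $m>2d$ and $0<\rho\delta^d\le m/\eta_0$, there are an $r$-densely packed cluster $\A$ and a cube containing it with the following property. Add a Poisson process of intensity $\rho$ in the cube as noise. Then, with probability at least $p$,
\begin{enumerate}
\item the noise on its own has no core point;
\item at some time, every agent of $\A$ is at distance more than $H\delta$ from the convex hull of the initial positions of $\A$.
\end{enumerate}
\end{theo}

\begin{remark}
By Theorems \ref{upper} and \ref{lower}, as $m\to\infty$ the worst-case displacement of a tight planar cluster is $o(\delta)$ if and only if $k=o(m^{1/3})$. The exponent arises as follows. Outliers can keep the cluster stretched to a width $w\delta$ with $w\approx k/m$. An outlier beside the cluster then sees only part of it over a path of length about $\sqrt w\,\delta$. So $k$ outliers, used one after another, give the distance $k\sqrt w\,\delta$.
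\end{remark}

\begin{remark}
The cluster in Theorem \ref{ring} depends on $\rho$, but not on the realization of the noise. Its size is polynomial in $m$ and $m/(\rho\delta^d)$. Both examples concern long-time behavior, on which the stopping criterion of \cite{MP} is based. They say nothing about a fixed small number of iterations.
\end{remark}

\section{Two exemplary datasets}\label{sec:ex}

\subsection{A cluster walking around a pivot}\label{sec:pivot}

Identify the plane with $\mathbb C$ and write $\hat z=z/|z|$. Fix a small absolute constant $\varepsilon>0$ and put $c_2=\varepsilon/10$. In Theorem \ref{lower} we may assume $c_2^2k^3\le2m$, since otherwise we can decrease $k$. Set
\[
g=\Big\lfloor\frac k2\Big\rfloor,\quad \mu=\Big\lfloor\frac{m-k}g\Big\rfloor,\quad n=(g+1)\mu,\quad w=\frac gn,\quad \varphi=\frac34\sqrt w,\quad \ell=\Big\lfloor\min\Big\{\varepsilon g,\frac2\varphi\Big\}\Big\rfloor .
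\]
The noise consists of $g$ agents at $0$, called the \emph{pivot}, and of single agents, called \emph{pegs}, at
\[
a_j=(2-w/5)e^{\ii j\varphi},\qquad 0\le j\le\ell .
\]
The cluster has center $c^0=1+\frac12w-\frac45\ii\sqrt w$. It consists of a \emph{body} of $g\mu$ agents at $c^0+\hat c^0/n$ and a \emph{feeler} of $\mu$ agents at $c^0-w\hat c^0$. Coincident agents stay together under \eqref{alg}. For large $k$ we have $\mu>2k$, and therefore
\begin{equation}\label{counts}
\mu+k\le g\mu+k\le m<n\le2m .
\end{equation}
Thus \emph{a noise agent is core exactly when it sees both the body and the feeler}. The cluster is $\frac1{20}$-densely packed, and \eqref{cond} holds because $m/(6n)\ge\frac1{12}$.

The $g$ agents of the pivot pull on the $\mu$ agents of the feeler, while one peg pulls on the $g\mu$ agents of the body. The radial components of these forces nearly cancel, and the cluster slides toward the line joining the pivot and the peg. On the way the body comes within range of the next peg. The cluster is then drawn outward until it absorbs the old peg, and the cycle repeats.

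\subsection{A ring in uniform noise}\label{sec:ring}

Choose an integer $J\ge1$ with $s:=1/(J+0.45)<r$. Then choose $\beta>0$ sufficiently small in terms of $d$ and $J$. Put $\eta=m/\rho$, $\Lambda=\log\eta$, and
\[
\mu=\Big\lceil\frac m{8d}\Big\rceil,\quad M=\lceil m\sqrt\eta\,\Lambda^2\rceil,\quad W=3M,\quad T=\frac{M^2}{\rho m}\sim\eta^2\Lambda^4,\quad L=\lceil T\Lambda\rceil,\quad R=\frac{Ls}{2\pi}.
\]
Let $e(u)=(\cos\frac{2\pi u}L,\sin\frac{2\pi u}L,0,\dots,0)$. Every agent of $\A$ has an index, taken modulo $L$.
\begin{itemize}
\item For each integer $j$, place $M$ agents at $(R-2\beta)e(j)$ and $2M$ agents at $(R+\beta)e(j)$. These $W$ agents are \emph{heavy} and form \emph{site} $j$. Their center of mass is $Re(j)$.
\item For each $l\in\Z+\frac12$, place $\mu$ \emph{light} agents at $Re(l)$.
\end{itemize}
This cluster is $r$-densely packed. The cube is $[-2R,2R]^d$.

A noise point that sees a heavy agent is captured by the ring. One that sees only light agents of $\A$ remains an outlier and pulls on them. The unequal splitting of the sites clears more noise inside the ring than outside, so the ring starts to expand. It then meets fresh noise ahead and leaves a cleared region behind.

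\section{Mathematical proofs}\label{sec:math}

Let $S$ be a set of more than $m$ agents with center of mass $c$. If an agent $i$ sees all of $S$, then it is core, and \eqref{alg} reads
\begin{equation}\label{id}
x_i^+-c=(1-h\#S)(x_i-c)+hf_i,\qquad f_i:=\sum_{j\in\cN_i\setminus S}(x_j-x_i).
\end{equation}
If the members of $S$ all see one another, averaging gives
\begin{equation}\label{center}
c^+-c=\frac h{\#S}\sum_{i\in S}f_i .
\end{equation}

\subsection{The upper bound}

In this subsection implied constants are absolute. A disc of radius $3$ is covered by $25$ unit discs, so it contains at most $25k$ noise agents.

At $t=0$ we have $n\le K_0\le n+k$, and \eqref{id} moves all of $\A$ to within $2k/n$ of $x_\A$. Only noise agents in $B(x_\A,2)$ can move in this step, so afterwards the noise is $26k$-sparse. We restart at that time, rename $26k$ as $k$, and put the origin at the center of mass of $\A$. Thus we may assume $\A\subset B(0,k/n)$. Set
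\[
q=25k,\qquad w=8q/n,\qquad\sigma=\sqrt w .
\]
Taking $c_1$ small, we have $m\ge64q$, and $q\sigma$ is as small as we wish.

Let $S_t$ consist of $\A$ and of the noise agents that were core at some time $\le t-2$. Let $c^t$ be its center of mass at time $t$.

\begin{lem}\label{capture}
As long as $|c^t|\le\frac1{10}$, the following hold.
\begin{enumerate}
\item At time $t$, the set $S_t$ lies within distance $w$ of $c^t$, and every agent of $S_{t+1}$ sees all of $S_t$.
\item Every noise agent that has been core started in $B(0,3)$.
\item $|c^{t+1}-c^t|\le w/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Assertion 1 holds at $t=0$. Assume it at time $t$, and assume assertion 2 at earlier times. Every agent that has moved belongs to $S_{t+1}$, so it lies in $B(c^t,1)$. A noise agent outside $B(0,3)$ therefore sees at most $k$ agents, which gives assertion 2.

It follows that nobody sees more than $q+k\le2q$ noise agents. Hence $\#S_t\le K_t\le n+2q$. By \eqref{id}, every agent of $S_{t+1}$ lands within $4q/n=w/2$ of $c^t$. This gives assertion 3 and the first half of assertion 1 at time $t+1$.

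Let a noise agent at $a$ be core for the first time at $t$. It sees $p\ge m/2$ agents of $S_t$, so $|a-c^t|<1+w$ and $hp\ge m/(4n)\ge2w$. Therefore
\[
|a^+-c^t|\le(1-hp)(1+w)+hpw+2q/n\le1-\tfrac34w .
\]
So this agent sees all of $S_{t+1}$ at time $t+1$, and the induction is complete.
\end{proof}

Call the step from $t$ to $t+1$ \emph{quiet} if no noise agent is core for the first time at $t-1$ or at $t$. All but at most $2q$ steps are quiet. In a quiet step $S_{t+1}=S_t$, and every agent $a\notin S_t$ has been an outlier at all times $u\le t$. Such an agent has never moved and has never seen all of $S_u$. Consequently
\begin{equation}\label{avoid}
|a-c^u|\ge1-2\sigma^2\qquad\text{for all }u\le t+1 .
\end{equation}

The next lemma shows that quiet travel is possible only between two nearly opposite outliers. Its proof tracks the distance to a test point, as in the analysis of relaxation methods \cite{MS}.

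\begin{lem}\label{gate}
In the range of Lemma \ref{capture}, let $t_1$ be the first time after $t_0$ with $|c^{t_1}-c^{t_0}|\ge4\sigma$. Suppose that all steps between $t_0$ and $t_1$ are quiet, and put $z=c^{t_1}$. Then there are noise agents with initial positions $a,a'$ such that
\begin{equation}\label{g1}
a+a'=2z+O(\sigma),\qquad |a-z|=1+O(\sigma^2),\qquad|a'-z|=1+O(\sigma^2).
\end{equation}
Moreover, for $y=c^u-z$ with $u\le t_1$, and for $b\in\{a,a'\}$,
\begin{equation}\label{g2}
2|y\cdot(b-z)|\le|y|^2+O(\sigma|y|+\sigma^2).
\end{equation}
\end{lem}

\begin{proof}
Choose coordinates with $z=0$ and $c^{t_0}=(-\lambda,0)$, where $4\sigma\le\lambda\le4\sigma+w$. The point $p=(-\sigma,100\sigma^2)$ is closer to $c^{t_1}$ than to $c^{t_0}$. Hence $(c^+-c)\cdot(c-p)<0$ in one of the steps. By \eqref{center}, in that step some $i\in S$ sees some $a\notin S$ with $(a-x_i)\cdot(c-p)<0$. Then $(a-x_i)\cdot(x_i-p)<w$. Since $|x_i-p|\le8\sigma$,
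\begin{equation}\label{near}
|a-p|^2=|a-x_i|^2+|x_i-p|^2+2(a-x_i)\cdot(x_i-p)\le1+66\sigma^2 .
\end{equation}
Write $a=(a_1,a_2)$ and $F(v)=(a_1+v)^2+a_2^2$. By \eqref{avoid}, both $F(0)$ and $F(\lambda)$ are at least $1-4\sigma^2$. With $\theta=\sigma/\lambda\in[\frac15,\frac14]$,
\begin{equation}\label{conv}
F(\sigma)=(1-\theta)F(0)+\theta F(\lambda)-\sigma(\lambda-\sigma)\ge1-8\sigma^2 .
\end{equation}
On the other hand, \eqref{near} gives $F(\sigma)\le1+66\sigma^2+200\sigma^2a_2$. Thus $a_2\ge-\frac12$ and $F(\sigma)=1+O(\sigma^2)$. The identity in \eqref{conv} now forces both $F(0)$ and $F(\lambda)$ to be $1+O(\sigma^2)$. Subtracting them gives $a_1=O(\sigma)$, and then $a_2=1+O(\sigma^2)$.

The mirror image of $p$ yields $a'=(O(\sigma),-1+O(\sigma^2))$ in the same way. This proves \eqref{g1}. Finally, \eqref{avoid} gives $2y\cdot b\le|y|^2+O(\sigma^2)$ for $b=a$ and for $b=a'$. Since $a'=-a+O(\sigma)$, \eqref{g2} follows.
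\end{proof}

We call such a point $z$ a \emph{gate}, and $a,a'$ its \emph{posts}. One outlier may be a post of many gates, as the pivot of Section \ref{sec:pivot} is. We show that a cluster moving away from its starting point nevertheless keeps needing new posts.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $L\ge12$ be a large absolute constant. By Lemma \ref{capture} it suffices to show that $|c^t|$ never reaches $2L(6q+2)\sigma$, which is $O(\sqrt{k^3/n})$. Suppose it does. For small $c_1$ this number is below $\frac1{20}$, so both lemmas apply up to that time.

For $1\le j\le6q+1$, consider the time interval that starts when $|c^t|$ first reaches $2Lj\sigma$ and ends when the center is first at least $4\sigma$ from where it then was. These intervals are disjoint, and at most $2q$ of them contain a step that is not quiet. Lemma \ref{gate} gives at least $4q+1$ gates. Some $q+1$ of them, say $z_0,\dots,z_q$ in order of time, lie in one quadrant. They satisfy $|z_0|\ge L\sigma$ and $|z_{j+1}|\ge|z_j|+L\sigma$.

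All posts lie in $B(0,3)$, so there are at most $q$ of them. Hence for some $j$ both posts of $z_j$ have occurred earlier. Say $a$ is a post of $z_i$ and $a'$ is a post of $z_{i'}$, where $i\le i'<j$. Put
\[
P=z_i-z_j,\qquad Q=z_{i'}-z_j,\qquad v=a'-z_j .
\]
By \eqref{g1} for these three gates,
\[
2Q\cdot v=|Q|^2+O(\sigma^2),\qquad 2P\cdot v=-2P\cdot(a-z_j)+O(\sigma|P|)=-|P|^2+O(\sigma|P|).
\]
Inequality \eqref{g2} at $z_{i'}$ bounds $-2(P-Q)\cdot(v-Q)$ by $|P-Q|^2+O(\sigma|P|+\sigma|Q|)$. Expanding both sides gives
\begin{equation}\label{PQ}
2P\cdot Q\le|Q|^2+O(\sigma|P|+\sigma|Q|).
\end{equation}

The vectors $P$, $Q$ and $-z_j=c^0-z_j$ have lengths in $[L\sigma,\frac15]$. By \eqref{g2} at $z_j$, for large $L$ each makes an angle of sine at most $\frac17$ with the line $v^\perp$. Since $|z_i|,|z_{i'}|<|z_j|$, both $P$ and $Q$ make acute angles with $-z_j$. So the angle between any two of the three vectors has cosine at least $\frac{47}{49}$ and sine at most $\frac27$.

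In the triangle $0,z_{i'},z_j$, let $\alpha$ be the angle at $z_j$ and $\alpha'\le\pi/2$ the angle at $0$. We have $1-\cos\alpha'\le\sin\alpha'$ and $|z_{i'}|\sin\alpha'=|Q|\sin\alpha$. Hence
\[
|P|\ge|z_j|-|z_{i'}|=|Q|\cos\alpha-|z_{i'}|(1-\cos\alpha')\ge|Q|(\cos\alpha-\sin\alpha)\ge\tfrac23|Q| .
\]
Thus $2P\cdot Q-|Q|^2\ge(1.9-1.5)|P||Q|$. As $|P|,|Q|\ge L\sigma$, this contradicts \eqref{PQ} when $L$ is large.
\end{proof}

\subsection{The matching lower bound}

We use the data of Section \ref{sec:pivot}. Implied constants are absolute, and $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed. Since $k^3\le2m/c_2^2$, we have $w^2=o(1/n)$ and $1/n=o(w)$.

In \emph{stage} $j$ the pegs $a_0,\dots,a_{j-1}$ have moved, and all other noise agents are \emph{resting} at their initial positions. Let $S$ consist of $\A$ and the moved pegs, and let $c$ be its center of mass. Write $b$ and $p$ for the positions of the body and the feeler. Rotate the plane so that $a_j$ is real and positive, and define
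\[
c=1+wV+\ii\sqrt w\,X,\qquad Y=V+\tfrac12X^2,\qquad D_i=Y+\tfrac15-\big(X-\tfrac34i\big)^2 .
\]
For bounded $X,V,\theta$ and $0\le i\le3$, the law of cosines gives
\begin{equation}\label{dist}
|c+\theta w\hat c|=1+w(Y+\theta)+O(w^2),\qquad |c+\theta w\hat c-a_{j+i}|=1-w(D_i+\theta)+O(w^2).
\end{equation}
Later pegs are farther away than $a_{j+3}$, because $\ell\varphi\le2<\pi$. We record that
\[
D_0=V+0.2-\tfrac12X^2,\qquad D_1=D_0+1.5X-0.5625 .
\]
We shall maintain two properties.
\begin{itemize}
\item[(R1)] $-0.9\le X\le0.02$, \ $0.3\le Y\le0.96$, \ $D_0\ge0.1$ and $D_1\le0.5$.
\item[(R2)] The feeler is within $5/n$ of $c-w\hat c$. The other agents of $S$ are within $5/n$ of $c$, with one exception: at the first instant of a stage, the peg that has just moved is at $c+\theta w\hat c+O(\varepsilon w)$ for some $\theta\in[0,2]$.
\end{itemize}
Under (R1) we have $D_2<-1$ and $D_3<-3$. So \eqref{dist} and (R2) determine what the agents of $S$ see.
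\begin{itemize}
\item The feeler sees the pivot, and no other agent of $S$ does.
\item The feeler sees no resting peg, except possibly $a_j$.
\item The body sees $a_j$, possibly $a_{j+1}$, and no other resting peg.
\item No agent of $S$ sees more than three resting pegs.
\end{itemize}
Call a step a \emph{capture} if the feeler sees $a_j$. Otherwise call it a \emph{push} if the body sees $a_{j+1}$, and a \emph{slide} if it does not. By \eqref{counts}, the only resting agent that can move is $a_j$, and it moves exactly in a capture.

\begin{lem}\label{step}
If {\rm(R1)} and {\rm(R2)} hold, then $|c^+-c|\le(1+o(1))/n$, and {\rm(R2)} holds after the step. In a slide,
\begin{equation}\label{slide}
(X^+,V^+)=(1-2\tau)(X,V)+2\tau\big[(0,0.4)+O(\varepsilon)\big],\qquad\tau=\frac{1+o(1)}n .
\end{equation}
In a push, $c^+-c=(1+o(1))/n$, \ $V^+-V=(1+o(1))/g$ and $X^+-X=O(1/n)$.
\end{lem}

\begin{proof}
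Put $\tau=hg\mu/\#S$. Let $\chi=1$ if the body sees $a_{j+1}$, and $\chi=0$ otherwise. In \eqref{center} the pivot contributes $-g\mu p$ to the sum, and the terms of the moved pegs add up to $O(\ell)$. Since $\ell/n\le\varepsilon w$, in a slide or a push we get
\[
c^+-c=\tau\big[a_j-b-p+\chi(a_{j+1}-b)+O(\varepsilon w)\big].
\]
In a capture the same holds with an extra $o(1/n)$. By (R2),
\[
a_j-b-p=2w(0.4-V)-2\ii\sqrt w\,X+o(w),\qquad a_{j+1}-b=1+O(w)+\ii\,O(\sqrt w).
\]
This gives the claims about $c$, $X$ and $V$.

Next, $0\le1-h\#S\le2w$ and $h=(1+O(w))/n$. So for $i\in S$, \eqref{id} becomes
\begin{equation}\label{reset}
x_i^+=c+f_i/n+O(w^2)=c+f_i/n+o(1/n).
\end{equation}
For the feeler, $f_i$ is within $1$ of $-gp$, and $gp/n=w\hat c+o(1/n)$. For the other agents of $S$ we have $|f_i|\le3$.

In a capture $D_0\ge1-o(1)$, so $a_j$ sees all of $S$. It also sees at most $\ell$ other pegs, and $a_j-c=\hat c+O(\sqrt w)$. By \eqref{id} it lands at $c+\theta w\hat c+O(\varepsilon w)$ with $\theta\in[0,2]$. Adding it to $S$ there changes the center by $O(w/n)$. Hence (R2) persists.
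\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal B=[-0.9,0.01]\times[0.39,0.55]$. For $(X,V)\in\mathcal B$, (R1) holds and $D_0\le0.75$, so there is no capture. We claim that every stage $j\le\ell$ is reached, and that it begins with (R2), $(X,V)\in\mathcal B$ and $X\le-0.7$. This is true for $j=0$, where $(X,V)=(-0.8,0.5)$. In particular, all noise agents are initially outliers.

\emph{Sliding.} At the beginning of a stage $D_1<-0.5$, so the first step is a slide. Fix $\varepsilon$ so that the term $O(\varepsilon)$ in \eqref{slide} has length below $0.001$. Then slides preserve the convex set $\mathcal B$. If they went on forever, $(X,V)$ would come within $0.002$ of $(0,0.4)$, where $D_1>0.03$. So for $j<\ell$ a push eventually occurs. At that moment $D_1\ge-o(1)$ and $D_0\le0.75$, which gives $X\ge-0.125-o(1)$.

\emph{Pushing.} Suppose the step at time $t$ is a push, and let $f^t$ be the vector $f_i$ of the body. By \eqref{reset},
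\[
b^{t+1}-b^t=(c^t-c^{t-1})+(f^t-f^{t-1})/n+o(1/n).
\]
If the previous step was a slide, the first term is $o(1/n)$ and the second is $(1+o(1))/n$. If it was a push, the roles are reversed. Since $a_{j+1}-b=1+o(1)$, the body gets closer to $a_{j+1}$ in both cases. Thus pushes continue until a capture.

By \eqref{dist} and Lemma \ref{step}, the capture comes when $D_0=1+o(1)$, after $O(g)$ steps. During these steps $X$ changes by $o(1)$, so $X\in[-0.13,0.011]$. The quantities $D_0$ and $Y=D_0-0.2+X^2$ increase, with $Y\le0.82$ and $D_1\le0.46$. So (R1) holds throughout.

\emph{Capture.} At the capture $Y=0.8+X^2+o(1)$. The next stage uses a frame rotated by $\varphi$. Up to $o(1)$, this leaves $Y$ unchanged and replaces $X$ by $X-\frac34\in[-0.88,-0.73]$. The new value of $V$ is
\[
0.8+X^2-\tfrac12\big(X-\tfrac34\big)^2+o(1)=0.51875+0.75X+0.5X^2+o(1)\in[0.42,0.53].
\]
This proves the claim.

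In stage $\ell$ all steps are slides, so $(X,V)$ stays in $\mathcal B$ forever. In the original frame, $\A$ has moved from within $O(\sqrt w)$ of $1$ to within $O(\sqrt w)$ of $e^{\ii\ell\varphi}$. Since $\ell\varphi\le2$ and $\ell\to\infty$, the displacement is at least
\[
2\sin(\ell\varphi/2)-O(\sqrt w)\ge0.7\,\ell\varphi\ge\min\Big\{1,\frac\varepsilon{10}\sqrt{k^3/m}\Big\}.
\]
For $d>2$ we place the same data in a plane of $\R^d$.
\end{proof}

\subsection{The ring}

We use the data of Section \ref{sec:ring}. A small number $\epsilon>0$, depending on $d,J,\beta,H$, is fixed at the end. Constants $C$ and implied constants may depend on $d,J,\beta,H,\epsilon$, while constants $C_*$ do not depend on $\epsilon$. The symbol $o(1)$ refers to $\eta\to\infty$, uniformly in $m$.

Put $D=2H+9$. For a half-integer $l$, let $\psi_l$ be the isometry of $\R^d$ that first translates by $Re(0)$ and then rotates the plane of the ring through $2\pi l/L$. In this \emph{frame} the first coordinate is radial and the second is tangential. Cover $B(0,D+1)$ by a finite grid of cubes $Q$ of diameter $\epsilon$. Let $N_j$ be the number of noise points in $B(Re(j),D)$. An \emph{interval} $I$ is a set of $|I|\le L/\sqrt\Lambda$ consecutive integers or half-integers.

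\begin{lem}\label{noise}
With probability $1-o(1)$, the initial noise has the following properties for all intervals $I$ and grid cubes $Q$.
\begin{enumerate}
\item Every ball of radius $D$ contains at most $m-\mu$ points.
\item The number of points in $\bigcup_{l\in I}\psi_l(Q)$ differs from $\rho|Q||I|$ by at most $\epsilon\rho|Q||I|+C\Lambda$.
\item $\sum_{j\in I}N_j\le C\rho|I|+C\Lambda$ and $\sum_{j\in I}N_j(N_j-1)\le C\rho^2|I|+Cm^2\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $q=m-\mu+1$ is at least $\max\{2d+1,m/2\}$. For assertion 1 it suffices to test $O(R^d)$ balls of radius $D+1$. The failure probability is at most
\[
CR^d(C\rho)^q/q!\le CR^d(C/\eta)^{2d+1},
\]
which tends to $0$ because $R=O(\eta^2\Lambda^5)$.

The sets $\psi_l(Q)$ are disjoint for $\epsilon<s/2$, so the count in assertion 2 is Poisson with mean $\rho|Q||I|$. For large $C$, Chernoff's bound gives failure probability $O(\eta^{-10})$. There are only $O(L^2)$ pairs $(I,Q)$.

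The first bound in assertion 3 follows by summing over $Q$. For the second, consider the variables $\min\{1,N_j(N_j-1)/m^2\}$, which have mean at most $C\rho^2/m^2$. Any interval splits into $O(1)$ arithmetic progressions along which they are independent. Apply Chernoff's bound to each progression. Under assertion 1 the truncation has no effect.
\end{proof}

We fix a realization with these properties, and the rest of the argument is deterministic. Assertion 1 already gives the first claim of Theorem \ref{ring}.

We compare the cluster with a circle of radius $R+U_t$. Let $e_1$ be the first basis vector. Set $U_0=0$ and define recursively
\begin{gather*}
\cU_t=\{-2\beta,\beta\}\cup\{U_1,\dots,U_t\},\qquad \Gamma_t=\cU_t\times s(\Z+\tfrac12)\times\{0\}\subset\R^d,\\
\Omega_t=\{x\in B(U_te_1,1):\dist(x,\Gamma_t)\ge1\},\qquad G_t=\int_{\Omega_t}(x_1-U_t)\,dx,\qquad U_{t+1}=U_t+\frac{h_t\mu\rho}W\,G_t .
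\end{gather*}
Here $h_t$ is the step of the actual iteration. The set $\Gamma_t$ models the past positions of the heavy agents, and $\Omega_t$ models the region from which a light agent is pulled. By symmetry, $\int_{\Omega_t}(x-U_te_1)\,dx=G_te_1$. Since $h_t\le1/m$, we have $U_{t+1}-U_t=o(1)$.

\begin{lem}\label{drift}
If $\beta$ is small in terms of $d$ and $J$, then $G_t\ge G_*$ for all $t$, where $G_*=G_*(d,J,\beta)>0$.
\end{lem}

\begin{proof}
By induction, $U_0\le\dots\le U_t$. So $\cU_t$ has minimum $-2\beta$, maximum in $[U_t,U_t+\beta]$, and gaps at most $3\beta$.

We integrate along lines parallel to $e_1$. Let such a line meet $B(U_te_1,1)$ in a chord of half-length $\lambda$. The points of the line with $\dist(x,\Gamma_t)<1$ are those with $x_1\in\cU_t+(-\alpha,\alpha)$, where $\alpha\ge0$ depends only on the line.

If $\alpha<2\beta$, all removed points have $x_1-U_t<3\beta$. The integral over the full chord is zero, so the line contributes at least $-\frac92\beta^2$. If $\alpha\ge2\beta$, the removed set is an interval, and the line contributes at least
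\[
\tfrac12\big(\lambda^2-(\alpha+\beta)^2\big)_+-\tfrac12\big(\lambda^2-(\alpha+2\beta)^2\big)_+\ge0 .
\]
For the line through the origin, $\lambda=1$ and $\alpha=\sqrt{1-s^2/4}$. So for all lines in a neighborhood of it that depends only on $s$, and for small $\beta$, the last expression is at least $\beta/2$. Hence $G_t\ge c'\beta-C'\beta^2$, where $c',C'>0$ depend only on $d$ and $J$.
\end{proof}

Let $t_*$ be the first time with $U_t\ge H+2$; we shall see that it is finite. The \emph{reference position} of an agent of index $v$ is $(R+U_t)e(v)$. Let $y_j^t$ be the center of mass of site $j$, and put
\[
\xi_j^t=y_j^t-(R+U_t)e(j),\qquad E_t=\max_{u\le t}\max_j|\xi_j^u| .
\]
A noise agent is \emph{free} until it first sees a heavy agent. From that time on it is \emph{captured}. We choose one heavy agent that it sees at that time, call it its \emph{host}, and call the site of the host its \emph{home}. Light agents and noise agents are called \emph{small}. Let $\sP$ denote convolution with the uniform distribution on $\{-J,\dots,J\}$, and $\sI$ the identity.

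\begin{lem}\label{shape}
Let $t\le t_*$ and $E_t\le\beta$. Then the following hold at every time $u\le t$.
\begin{enumerate}
\item Every agent of $\A$ is within $E_t+o(1)$ of its reference position, except for the heavy agents at $u=0$.
\item Every captured agent sees its host.
\item A heavy agent sees exactly those agents of $\A$ whose index differs from its own by at most $J$.
\item Free agents are outliers, every agent sees $O(m)$ small agents, and $K_u=(2J+1)W+O(m)$.
\end{enumerate}
Moreover, $t\le C_*T$.
\end{lem}

\begin{proof}
Assertions 1 and 2 hold at $u=0$. Assume them at time $u$, and assume all four assertions at earlier times. All agents of $\A$ are within $3\beta$ of their reference positions. On stretches of bounded length, these positions are within $o(1)$ of points on a line with spacing $s$ per unit of index. Since
\[
Js=1-0.45s,\qquad(J+\tfrac12)s=1+0.05s,
\]
assertion 3 follows, and no point sees agents of more than $2J+1$ sites.

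Along the line, the squared distance from a given point is quadratic in the index, with leading coefficient $s^2$. Since $\beta$ is small compared with $s^2$, a point that sees two agents of $\A$ also sees all agents with index strictly between theirs. In particular, a free agent sees at most $\mu$ light agents.

Since its capture, an agent with home $j$ has stayed within $H+4$ of $Re(j)$, and before that it had not moved. So all noise agents seen from a given point started within $D$ of that point. There are at most $m-\mu$ of them, and assertion 4 follows.

We pass to time $u+1\le t$. By assertion 4, every agent of site $j$ moves to $(\sP y)_j+O(m/M)$. So it moves by at most $5\beta$ and lands within $o(1)$ of $y_j^+$. Up to $O(m/M)$, a light agent moves a fraction $2JhW\in[\frac12,1]$ of the way to the mean of the $2J$ sites it sees. The errors $o(1)$ made at each step are therefore damped geometrically, and assertion 1 persists.

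Now let a captured agent see the set $\mathcal V$ of heavy agents, with extreme indices $i\le i'\le i+2J$. The set $\mathcal V$ contains the sites strictly between $i$ and $i'$ and at least a third of each end site. So its mean index is within $\frac13$ of $(i+i')/2$. The center of mass of $\mathcal V$ is therefore within $(J+\frac13)s+7\beta\le1-s/10$ of the host. Up to $O(m/M)$, the captured agent moves a fraction $h\#\mathcal V\in[1/(6J+4),1]$ of the way to this center. The host moves by at most $5\beta$, so for small $\beta$ assertion 2 persists.

Finally, Lemma \ref{drift} and assertion 4 give $U_{u+1}-U_u\ge1/(C_*T)$. Hence $t\le C_*T$.
\end{proof}

Let $x_l$ be the position of the light agents of index $l$. Put $F_l=\sum(z-x_l)$, where the sum runs over the free agents $z$ that they see.

\begin{lem}\label{force}
Under the assumptions of Lemma \ref{shape}, every interval $I$ of half-integers satisfies
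\[
\Big|\sum_{l\in I}\big(F_l^t-\rho G_te(l)\big)\Big|\le C_*\rho(E_t+\epsilon)|I|+C\Lambda .
\]
\end{lem}

\begin{proof}
For $\lambda\le\frac12$, let $\Sigma_\lambda$ be the set of $x\in B(U_te_1,3)$ for which $|x-U_te_1|$ or $\dist(x,\Gamma_t)$ lies in $[1-\lambda,1+\lambda]$. We claim that its volume is at most $C_*\lambda$; this is a standard bound for parallel sets, cf.\ \cite{Kne}. The Voronoi cell of a point $\gamma\in\Gamma_t$ is star-shaped about $\gamma$. So its part in $B(\gamma,1+\lambda)$ has at most $(\frac{1+\lambda}{1-\lambda})^d$ times the volume of its part in $B(\gamma,1-\lambda)$. Summing over $\gamma\in\Gamma_t\cap B(U_te_1,5)$ proves the claim.

By Lemma \ref{shape}, in the frame $\psi_l$ the point $x_l$ is within $E_t+o(1)$ of $U_te_1$. The nearby positions taken by heavy agents up to time $t$ match the points of $\Gamma_t$ with the same accuracy. Put $\lambda=E_t+\epsilon$. A noise point whose initial position in this frame is outside $\Sigma_\lambda$ therefore contributes to $F_l^t$ if and only if that position is in $\Omega_t$.

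Only grid cubes that meet $B(U_te_1,2)$ matter. Those that meet $\Sigma_\lambda$ lie in $\Sigma_{2\lambda}$. By Lemma \ref{noise} they account for at most $C_*\rho\lambda|I|+C\Lambda$ points, summed over $l\in I$. Each of the others is contained in $\Omega_t$ or disjoint from it. On a cube contained in $\Omega_t$, the vector $z-x_l$ equals the average of $x-U_te_1$ over the cube up to $2\lambda$.

Apply assertion 2 of Lemma \ref{noise} to each such cube. It shows that the vectors $F_l^t$, each written in its own frame, sum to $\rho G_t|I|e_1$ up to the stated error. The axes of these frames differ by $o(1)$, since $|I|\le L/\sqrt\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ring}]
We show by induction that $E_t\le\beta$ for all $t\le t_*$. We have $E_0=0$. Assume $t<t_*$ and $E_t\le\beta$, so that Lemmas \ref{shape} and \ref{force} apply at all times up to $t$.

\emph{The equation for the sites.} Call light and captured agents \emph{active}; these are the small agents that are core. For an active agent $a$, define a function on sites and its total by
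\[
\Phi_a(j)=\frac hW\sum_{i\in\cN_a\cap\,\text{site }j}(x_a-x_i),\qquad\Psi_a=\sum_j\Phi_a(j).
\]
Averaging \eqref{alg} over each site gives $y^+=y+\theta(\sP-\sI)y+\sum_a\Phi_a$, where $\theta=(2J+1)hW=1+O(m/M)$. Equation \eqref{alg} for $a$ itself says that
\begin{equation}\label{Psi}
\Psi_a=\frac hW\sum_{a'\in\cN_a\text{ small}}(x_{a'}-x_a)-\frac1W(x_a^+-x_a).
\end{equation}
For captured $a$, let $\pi_a$ be the unit mass at its home. For light $a$ of index $l$, let $\pi_a=\pi_l$ be the uniform distribution on the $2J$ sites it sees. On these sites $\Phi_a(j)-\pi_a(j)\Psi_a=h(\bar y_l-y_j)$, where $\bar y_l$ is the mean of their centers. The sum of these differences over all light agents is $2Jh\mu(\sP'-\sI)y$, where $\sP'$ is a fixed symmetric probability kernel of finite range. Hence
\begin{equation}\label{sites}
y^+=\sP y+\big[(\theta-1)(\sP-\sI)+2Jh\mu(\sP'-\sI)\big]y+\sum_{a\text{ captured}}(\Phi_a-\pi_a\Psi_a)+\sum_{a\text{ active}}\pi_a\Psi_a .
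\end{equation}
Subtracting the reference motion gives $\xi^{u+1}=\sP\xi^u+\zeta^u$ with a forcing term $\zeta^u$. Therefore
\begin{equation}\label{duh}
\xi^{t+1}=\sum_{u=0}^t\sP^{u}\zeta^{t-u}.
\end{equation}

\emph{Kernel bounds.} Write $\nabla$ for the difference operator and $\omega_u=(1+u)^{-1/2}$. The kernel of $\sP^u$ is log-concave, hence unimodal. By the local limit theorem its maximum is at most $C\omega_u$. Unimodality gives $\|\nabla\sP^u\|_1\le C\omega_u$, and splitting the power into two halves gives $\|\nabla^2\sP^u\|_1\le C\omega_u^2$. The kernels $\sP-\sI$ and $\sP'-\sI$ are symmetric with zero sum, so they factor through $\nabla^2$. Since $t\le C_*T$,
\begin{equation}\label{k1}
\sum_{u\le t}\big(\|\sP^u(\sP-\sI)\|_1+\|\sP^u(\sP'-\sI)\|_1\big)\le C\Lambda .
\end{equation}
A unimodal kernel is the integral of the indicators of its superlevel sets. For $u\le t$ these sets are intervals, because $T\le L/\Lambda$. Hence
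\begin{equation}\label{k2}
\Big|\sum_{j\in I}v_j\Big|\le\alpha|I|+\alpha'\ \text{ for all intervals }I\quad\Longrightarrow\quad\|\sP^uv\|_\infty\le\alpha+C\alpha'\omega_u .
\end{equation}
Splitting the power again, the same hypothesis gives $\|\sP^u\nabla v\|_\infty\le C\omega_u(\alpha+\alpha'\omega_u)$. If $v$ is indexed by half-integers, \eqref{k2} holds for $\sP^u\sum_l\pi_lv_l$, since the combined kernel is also log-concave.

\emph{The forcing.} Insert \eqref{Psi} into \eqref{sites}. The forcing splits into seven parts, and we bound the contribution of each to \eqref{duh} in the maximum norm. We use $\sum_{u\le t}\omega_u\le C\sqrt T$, $\sum_{u\le t}\omega_u^2\le C\Lambda$, and
\[
\frac mM\le\frac1{\sqrt\eta\Lambda^2},\qquad\frac{\rho\sqrt T}M=\frac1{\sqrt\eta},\qquad\frac{m^2\sqrt T}{M^2}\le\frac1{\Lambda^2}.
\]
\begin{enumerate}
\item \emph{Curvature.} Applying $\sP-\sI$ or $\sP'-\sI$ to the reference circle gives $O(1/R)$. So does replacing $e$ by $\sum_l\pi_le(l)$ in the reference motion. The total is $O(T/R)=O(1/\Lambda)$.

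\item \emph{The bracket in \eqref{sites} applied to $\xi$.} By \eqref{k1} the total is $O(\Lambda m/M)$.

\item \emph{The terms $\Phi_a-\pi_a\Psi_a$ of captured agents.} Each has zero sum and size $O(1/M)$, and is supported within $O(1)$ of the home of $a$. Their sum is therefore $\nabla v$, where $\sum_I|v_j|\le C(\rho|I|+\Lambda)/M$ by Lemma \ref{noise}. The total is $O((\rho\sqrt T+\Lambda^2)/M)$.

\item \emph{The terms $\pi_a(x_a^+-x_a)/W$.} Noise agents do not move before capture. So these terms sum to the time increments of $W^{-1}\sum_a\pi_a(x_a^u-x_a^0)$, where $a$ runs over the agents active at time $t$. This function is $O(m/M)$ at every site. Summation by parts in time and \eqref{k1} give the total $O(\Lambda m/M)$.

\item \emph{Forces between two active agents.} A pair contributes $\frac hW(\pi_a-\pi_{a'})(x_{a'}-x_a)$, which has zero sum. There are $O(m^2)$ pairs near each site. So the sum is $\nabla v$ with $\|v\|_\infty=O(m^2/M^2)$, and the total is $O(m^2\sqrt T/M^2)$.

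\item \emph{The pull of free agents on captured agents.} At site $j$ it is at most $CN_j(N_j-1)/M^2$. By Lemma \ref{noise} and \eqref{k2}, the total is $O((\rho^2T+m^2\Lambda\sqrt T)/M^2)=O(1/\Lambda)$.

\item \emph{The pull of free agents on light agents, minus the reference motion.} This is $\frac{h\mu}W\sum_l\pi_l(F_l-\rho Ge(l))$. We have $h\mu\rho/W\le C_*/T$. By Lemma \ref{force} and \eqref{k2}, the total is at most
\[
\frac{C_*}T\sum_{u\le t}(E_u+\epsilon)+O(m\Lambda\sqrt T/M^2).
\]
\end{enumerate}
All the totals written as $O(\cdot)$ are $o(1)$. The same estimates hold at every earlier time. So for large $\eta$ and all $t'\le t$,
\[
E_{t'+1}\le\epsilon+\frac{C_*}T\sum_{u\le t'}(E_u+\epsilon).
\]
Since $t\le C_*T$, the discrete Gronwall inequality gives $E_{t+1}\le C_*\epsilon$, with a constant independent of $\epsilon$. We fix $\epsilon\le\beta$ so that $C_*\epsilon\le\beta$, and then take $\eta_0$ large. This closes the induction.

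Lemma \ref{shape} now shows that $t_*\le C_*T$. At time $t_*$ every agent of $\A$ is at distance at least $R+H+2-2\beta$ from the origin. The initial convex hull of $\A$ lies in the closed ball of radius $R+\beta$. This proves the second claim of Theorem \ref{ring}.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}

For the iteration \eqref{alg}, the two parts of \cite[Theorem 1]{MP} respond differently to noise. Collapse to the center of mass extends approximately to a single tight planar cluster with $o(m^{1/3})$ outliers per ball, and in the worst case no further. Confinement near the convex hull fails for general densely packed clusters when $d\ge2$ and $m>2d$, even if the noise is uniform and arbitrarily sparse.

Three questions remain open. The counting of gates is planar, so for $d\ge3$ we have only the lower bound of Theorem \ref{lower}. The example of Section \ref{sec:pivot} needs $n$ close to $m$, and we do not know whether the bound $\sqrt{k^3/n}$ is attained for $n\gg m$. Finally, the proofs use the step $1/K_t$, and we have not treated the continuous-time protocol.

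\end{document}
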